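# Critical batch sizes in coupled and decoupled contrastive learning: sharp divergence thresholds for a linear encoder with learned temperature

Claude

*Autonomous unpublished manuscript*

**Abstract:** Micro-batch training has been reported to diverge under InfoNCE while remaining stable under a decoupled sigmoid loss with one global threshold. This paper determines when each loss diverges in a high-dimensional model. The encoder is linear with normalized output, and the temperature is learned. Targets are frozen, isotropic and suitably concentrated, and inputs are linear in the targets plus Gaussian noise. Each anchor has a fixed set of $M$ negatives, which may be shared within a batch. For every fixed $M$ and signal strength, we prove a sharp transition in the number of samples per parameter. Below an explicit threshold, minimizing the loss drives the logit scale to infinity. Above it, bounded loss forces a bounded scale. The decoupled threshold is always strictly smaller, and at fixed batch size and strong signal it is the square root of the InfoNCE threshold to leading exponential order. Consequently, there are regimes of this model in which the decoupled loss is stable at every fixed batch size, while InfoNCE needs a batch exponentially large in the signal level.

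**Keywords:** contrastive learning; micro-batch; critical batch size; phase transition; Gaussian comparison

**Mathematics Subject Classification:** 60G15, 62H30, 68T07

## 1. Introduction

Contrastive models are commonly trained with one of two objectives. InfoNCE [2] makes each positive pair compete with the negatives of its own anchor. The sigmoid loss [4] compares every pair with one global threshold. In both cases the temperature is often learned together with the encoder [3, 4].

Zhao, Duan, Ying and Dong [1] studied the two objectives when samples are scarce and batches are very small. In their fMRI experiment, InfoNCE diverged for batch sizes $B\le5$. Their sigmoid objective, decoupled probabilistic alignment (DPA), converged down to $B=2$. They expanded the InfoNCE gradient bias for many negatives and proved that the DPA gradient is unbiased. As they point out, these results imply neither collapse nor stability. It remained open whether a critical batch size exists and whether a global threshold lowers it.

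Earlier theory addresses other regimes. Ma and Collins [5] analyze both objectives in fixed dimension. Bangachev et al. [6] treat free embeddings and identify zero loss with separation by global or per-anchor thresholds. Sharp separation thresholds for independent feature vectors go back to Cover [7] and Gardner [8], and are known with signal for logistic regression [9] and Gaussian mixtures [10]. Our formula has the variational form found there. Contrastive features, however, are dependent rank-one matrices, and output normalization makes the problem nonconvex.

The closest results concern linear associative memory. Barnfield et al. [11] prove that $(2+o(1))n\log n$ parameters are necessary and sufficient to rank each of $n$ targets above all the others; see also [12]. They also obtain a constant-load threshold for a tail-average criterion, allowing a vanishing fraction of failures. In these works inputs are independent of targets, and the number of competitors grows with $n$, so batch size plays no role.

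We solve the finite-negative problem with signal, in a model that contains the synthetic data model of [1]. The contributions are as follows:

- For a linear encoder with learned temperature and fixed negative sets, we find the exact divergence thresholds of both losses (Theorems 4.1 and 4.2). The formulas differ only in the order of a minimum and an expectation.
- We prove that DPA always needs fewer samples per parameter to remain bounded in this model, and we find both thresholds to leading exponential order at strong signal (Theorem 5.1).
- We deduce the critical batch sizes. For any $B_0\ge2$, there are instances in which InfoNCE diverges exactly for $B\le B_0$ while DPA is bounded at every fixed batch size (Corollary 5.2).

The proofs use Gordon's inequality [13, 14] and Chatterjee's smoothing argument [15]. Comparing rank-one and Gaussian features under an operator-norm restriction is an idea used in [16]. We also use the reserve-and-repair construction of [11], which is related to [17]. A low-rank conditioning argument removes the operator-norm restriction, and a leave-one-out bound lets us turn approximate separation into exact separation.

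## 2. Preliminaries

Fix $M\ge1$, $\mu\ge0$ and $\kappa,\lambda,C_0>0$. Let $D\to\infty$ with $D/C_0\le d\le C_0D$. The encoder has $p=dD$ parameters, and the sample size satisfies $n/p\to\kappa$. Thus $D\asymp\sqrt n$.

Constants $c,C>0$ depend only on the fixed parameters. "With high probability" means with probability tending to one. Euclidean and $\ell_1$ norms are written $|\cdot|$ and $|\cdot|_1$.

**Assumption 2.1.**

(i) The targets $t_1,\dots,t_n\in\mathbb S^{D-1}$ are i.i.d. The vector $u_i=\sqrt D\,t_i$ has mean zero, identity covariance and sub-Gaussian norm at most $C_0$. Moreover, $\operatorname{Var}(u_i^\top Au_i)\le C_0\|A\|_F^2$ for every matrix $A$.

(ii) The inputs are $x_i=\mu\Theta u_i+\xi_i$, where the $\xi_i\sim N(0,\mathrm{Id}_d)$ are independent of each other and of the targets. The matrix $\Theta$ is deterministic, with $\|\Theta\|_F=1$ and $\|\Theta\|_{\rm op}\le C_0/\sqrt D$.

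(iii) Anchor $i$ has a deterministic set $N(i)\subset\{1,\dots,n\}\setminus\{i\}$ of $M$ negatives. Each index belongs to at most $C_0M$ of these sets.

Uniform targets on the sphere or the normalized hypercube satisfy (i). The data model of [1], with noise level $\sigma$ per coordinate, is the case $d=D$, $\Theta=\mathrm{Id}/\sqrt D$, $\mu=1/\sigma$, after rescaling the inputs. A fixed partition into batches of size $B$ satisfies (iii) with $M=B-1$.

Call $W\in\mathbb R^{d\times D}$ admissible if every $W^\top x_i$ is nonzero. With learned inverse temperature $\alpha>0$ and bias $\beta$, put

$$\hat z_i=\frac{W^\top x_i}{|W^\top x_i|},\qquad l_{ik}=\alpha\,\hat z_i\cdot t_k+\beta .$$

The objectives are

$$\mathcal L_{\rm NCE}=\frac1n\sum_i\log\Big(1+\sum_{k\in N(i)}e^{l_{ik}-l_{ii}}\Big),\tag{2.1}$$

$$\mathcal L_{\rm DPA}=\frac1n\sum_i\Big[\log(1+e^{-l_{ii}})+\frac\lambda M\sum_{k\in N(i)}\log(1+e^{l_{ik}})\Big].\tag{2.2}$$

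We list the scores of anchor $i$ as a vector in $\mathbb R^{M+1}$, indexed by $N[i]=\{i\}\cup N(i)$, with the positive in coordinate $0$. Let $e=(1,0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$. The symbol $\bullet$ stands for either loss.

**Definition 2.2** (Critical loads)**.** Define the cones

$$K_{\rm NCE}=\{v:v_0\ge v_j\text{ for all }j\ge1\},\qquad K_{\rm DPA}=\{v:v_0\ge0\ge v_j\text{ for all }j\ge1\}.$$

For a standard Gaussian $g\in\mathbb R^{M+1}$, set

$$\delta_\bullet(s)=\min_{\theta\in\mathbb R}\mathbb E\operatorname{dist}^2(g+se-\theta\mathbf 1,K_\bullet),\qquad \kappa_\bullet(M,\mu)=\max_{0\le\rho\le1}\frac{1-\rho^2}{\delta_\bullet(\rho\mu)}.\tag{2.3}$$

Since $K_{\rm NCE}=\bigcup_\theta(K_{\rm DPA}+\theta\mathbf 1)$, we have

$$\delta_{\rm NCE}(s)=\mathbb E\min_\theta\psi,\qquad\delta_{\rm DPA}(s)=\min_\theta\mathbb E\psi,\qquad\psi=(\theta-s-g_0)_+^2+\sum_{j=1}^M(g_j-\theta)_+^2.\tag{2.4}$$

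Both functions are positive, continuous and nonincreasing in $s$. For InfoNCE, shifts along $\mathbf 1$ have no effect, so we take $\beta$ and all thresholds to be zero in Section 4.

Write $K=K_\bullet$, and let $\varphi$ be the $\ell_1$ distance to $K$:

$$\varphi_{\rm NCE}(v)=\big(\max_{j\ge1}v_j-v_0\big)_+,\qquad\varphi_{\rm DPA}(v)=(-v_0)_++\sum_{j\ge1}(v_j)_+ .$$

If $K^\circ$ is the polar cone and $Y=K^\circ\cap[-1,1]^{M+1}$, then $\varphi(v)=\max_{y\in Y}\langle y,v\rangle$. The loss of an anchor with logit vector $l_i$ is at least $c\varphi(l_i)$. It is also at least $c$ whenever $\varphi(l_i)>0$.

Finally, define the raw scores, their noise part and the output norms:

$$R_i(W)=(x_i^\top Wu_k)_{k\in N[i]},\qquad\mathcal A_i(W)=(\xi_i^\top Wu_k)_{k\in N[i]},\qquad r_i(W)=|W^\top x_i|.$$

Then $l_i=(\alpha/\sqrt D)\,R_i/r_i+\beta\mathbf 1$. We also fix one negative $k(i)\in N(i)$ for each $i$.

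## 3. Gaussian comparison for shared negatives

We use Gaussian concentration, sub-Gaussian covariance bounds, symmetrization and contraction in their standard forms [18].

**Lemma 3.1** (Uniform estimates)**.** *Fix $\varepsilon\in(0,1]$. With high probability, the following hold for all matrices $A,W$ of the appropriate sizes, with constants independent of $\varepsilon$.*

*(a) Both of the sums*

$$\sum_i\sum_{k,l\in N[i]}\big|u_k^\top Au_l-1_{k=l}\operatorname{tr}A\big|\qquad\text{and}\qquad\sum_i\big|x_i^\top Ax_i-\operatorname{tr}A\big|$$

*are at most $n\log n\,\|A\|_F$.*

*(b) For each of the families $z_i=u_i$, $z_i=x_i$ and $z_i=u_{k(i)}-u_i$,*

$$\sum_i|Az_i|^2\le Cn\|A\|_F^2,\qquad\sum_i|Az_i|\ge cn\|A\|_F .$$

*(c) $\sum_i|R_i(W)-\mathcal A_i(W)-\mu\langle\Theta,W\rangle e|_1\le n^{0.8}\|W\|_F$.*

*(d) $\sum_{i\in J}|R_i(W)|_1\le C\varepsilon^{1/4}n\|W\|_F$ whenever $|J|\le\varepsilon n$.*

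*Proof.* For independent random vectors $Z_j$, symmetrization and contraction give

$$\mathbb E\sup_{|v|\le1}\Big|\sum_j\big(|\langle v,Z_j\rangle|-\mathbb E|\langle v,Z_j\rangle|\big)\Big|\le4\Big(\sum_j\mathbb E|Z_j|^2\Big)^{1/2}.\tag{3.1}$$

By Assumption 2.1(iii), each family below splits into boundedly many independent subfamilies, to which (3.1) applies.

For (a), take $Z=u_ku_l^\top-1_{k=l}\mathrm{Id}$ or $Z=x_ix_i^\top-\mathrm{Id}$. Assumption 2.1 and $|\Theta u_i|\le C_0$ give $\mathbb E|\langle A,Z\rangle|\le C\|A\|_F$ and $\mathbb E\|Z\|_F^2\le CD^2$. The supremum of each sum over $\|A\|_F\le1$ therefore has expectation $O(n+D\sqrt n)=O(n)$. Markov's inequality proves (a).

The first bound in (b) is the sub-Gaussian covariance bound. For a unit vector $v$, comparison of second and fourth moments gives $\mathbb E|v\cdot z_i|\ge c$. The right side of (3.1) is $O(\sqrt{nD})=o(n)$, so $\sum_i|v\cdot z_i|\ge cn$ uniformly in $v$. If $\|A\|_F=1$, with singular values $\sigma_j$ and right singular vectors $v_j$, concavity gives $|Az|\ge\sum_j\sigma_j^2|v_j\cdot z|$. This proves the second bound.

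Part (c) follows from (a) with $A=\mu\Theta^\top W$, whose Frobenius norm is at most $C\|W\|_F/\sqrt D$.

By (c), it suffices to prove (d) for $\mathcal A_i$. Condition on the targets. The supremum over $\|W\|_F\le1$ is the largest value of $\|\sum_{i\in J}\xi_im_i^\top\|_F$ over the choices $m_i=\sum_{k\in N[i]}\pm u_k$. For fixed $J$ and signs, this norm has mean at most $C\sqrt\varepsilon\,n$. By (b), it is $C\sqrt n$-Lipschitz in $\xi$. There are at most $e^{C\sqrt\varepsilon n}$ choices of $J$ and signs, so Gaussian concentration and a union bound prove (d). □

From now on we condition on targets satisfying the parts of Lemma 3.1 that involve only the targets.

**Lemma 3.2** (Comparison)**.** *Let $\mathcal W$ be a nonempty compact set of matrices with $\|W\|_F\le1$ and $\|W\|_{\rm op}\le2D^{-1/4}$. For a fixed $h\in(\mathbb R^{M+1})^n$, put*

$$\Psi=\min_{W\in\mathcal W}\sum_i\varphi\big(h_i+\mathcal A_i(W)\big),\qquad\Gamma(W,y)=\big\langle y,h+\|W\|_F\,g\big\rangle+|y|\langle G,W\rangle .$$

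*Here $g\in(\mathbb R^{M+1})^n$ and $G\in\mathbb R^{d\times D}$ are independent standard Gaussians. For large $D$, uniformly in $h$ and $\mathcal W$,*

$$\mathbb E\Psi\ge\mathbb E\min_{W\in\mathcal W}\max_{y\in Y^n}\Gamma-n^{0.95}.\tag{3.2}$$

*If $\mathcal W$ is convex, then also*

$$\mathbb E\Psi\le\mathbb E\max_{y\in Y^n}\min_{W\in\mathcal W}\Gamma+n^{0.95}.\tag{3.3}$$

*Proof.* We have $\Psi=\min_W\max_y\langle y,h+\mathcal A(W)\rangle$. Let $\mathcal G(W)_{ik}=\langle G_{ik},W\rangle$, with independent standard Gaussian matrices $G_{ik}$. The Gaussian processes $\langle y,\mathcal A(W)\rangle$ and $\langle y,\mathcal G(W)\rangle$ have covariances

$$\sum_i\sum_{k,l\in N[i]}y_{ik}y'_{il}\,u_k^\top W^\top W'u_l\qquad\text{and}\qquad\langle y,y'\rangle\langle W,W'\rangle .$$

By Lemma 3.1(a), these differ by at most $\zeta=2D^{-1/4}n\log n$.

Partition $\mathcal W$ and $Y^n$ into cells of diameter at most $n^{-3}$. The number $N_*$ of pairs of cells satisfies $\log N_*\le Cn\log n$. Evaluate each process at cell representatives, and replace $\langle y,h\rangle$ by its supremum on the cell. Both linear maps have expected operator norm $O(n)$, so the expected min–max values change by $o(1)$.

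On the resulting finite array, use

$$F(z)=-\omega^{-1}\log\sum_a\Big(\sum_be^{\omega z_{ab}}\Big)^{-1}.$$

This function is within $\omega^{-1}\log N_*$ of $\min_a\max_bz_{ab}$. The absolute values of its second derivatives sum to at most $4\omega$. Gaussian interpolation therefore bounds the difference of the expected min–max values by $2\omega\zeta+2\omega^{-1}\log N_*$. Optimizing $\omega$ gives $O(n^{15/16}\log n)$.

Gordon's inequality [13, 14] states that, for arbitrary compact index sets and an independent standard normal $\gamma_0$,

$$\mathbb E\min_W\max_y\big[\langle y,h+\mathcal G(W)\rangle+\gamma_0\|W\|_F|y|\big]\ge\mathbb E\min_W\max_y\Gamma .$$

It remains valid with any continuous deterministic function of $(W,y)$ in place of $\langle y,h\rangle$. Removing the $\gamma_0$ term costs $O(\sqrt n)$, which proves (3.2).

For convex $\mathcal W$, the minimax theorem exchanges the minimum and maximum of $\langle y,h+\mathcal G(W)\rangle$. Apply Gordon's inequality to its negative, with the roles of $W$ and $y$ exchanged. This gives (3.3). □

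## 4. Sharp divergence thresholds

**Theorem 4.1** (Divergent phase)**.** *Under Assumption 2.1, suppose that $\kappa<\kappa_\bullet(M,\mu)$. With high probability, $\inf\mathcal L_\bullet=0$, the infimum is not attained, and $\alpha\to\infty$ along every minimizing sequence.*

*Proof.* By continuity, choose $\rho\in(0,1)$ and $\gamma>0$ such that

$$\kappa\,\delta_\bullet(\rho\mu-2\gamma)<1-\rho^2.\tag{4.1}$$

Let $\theta$ attain $\delta_\bullet(\rho\mu-2\gamma)$ in (2.3).

Reserve $d_1=\lceil d/\log n\rceil$ input coordinates, and let $P$ project onto the others. The bound on $\|\Theta\|_{\rm op}$ gives $\|P\Theta\|_F\to1$. Put $\Theta_0=P\Theta/\|P\Theta\|_F$. For a large constant $C_1$, define the convex set

$$\mathcal W=\{W=PW:\ \|W\|_F\le1,\ \langle\Theta_0,W\rangle=\rho,\ \|W\|_{\rm op}\le C_1/\sqrt D\}.$$

On $\mathcal W$, the quantity $\mu\langle\Theta,W\rangle$ has a constant value $s_n\to\rho\mu$.

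*Step 1: approximate separation.* Apply (3.3) with $h_i=(s_n-2\gamma)e-\theta\mathbf 1$. Let $G_\perp$ be the component of $PG$ orthogonal to $\Theta_0$, and put

$$W_G=\rho\Theta_0-\sqrt{1-\rho^2}\;G_\perp/\|G_\perp\|_F .$$

For any fixed $\varepsilon>0$, with probability $1-O(e^{-cD})$ we have $W_G\in\mathcal W$ and

$$\langle G,W_G\rangle\le-(1-\varepsilon)\sqrt{(1-\rho^2)p},\qquad\operatorname{dist}(h+g,K^n)\le(1+\varepsilon)\sqrt{n\,\delta_\bullet(\rho\mu-2\gamma)}.$$

Every $y\in Y^n$ satisfies $\langle y,h+g\rangle\le|y|\operatorname{dist}(h+g,K^n)$. For small $\varepsilon$, (4.1) thus gives $\Gamma(W_G,y)\le0$ for all $y$. The exceptional event contributes $o(1)$ to (3.3), because the max–min has $L^2$ norm $O(n)$. By Markov's inequality, $\Psi\le n^{0.96}$ with high probability.

*Step 2: control of every anchor.* Define

$$f_i(W)=\varphi\big(R_i(W)-2\gamma e-\theta\mathbf 1\big)+D^{1/4}\,\big|r_i(W)^2-\|W\|_F^2\big|.$$

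By Lemma 3.1(a) with $A=WW^\top$, the second terms sum to $O(n^{7/8}\log n)$, uniformly on $\mathcal W$. Let $\widehat W$ minimize $\sum_if_i$ over $\mathcal W$. Step 1 and Lemma 3.1(c) give

$$\sum_if_i(\widehat W)\le n^{0.97}.\tag{4.2}$$

Let $W^{(i)}$ minimize $\sum_{j\ne i}f_j$ over $\mathcal W$. Each minimizer is chosen as a measurable function of its own objective. Comparing the two optimality inequalities gives

$$f_i(\widehat W)\le f_i(W^{(i)}).$$

The matrix $W^{(i)}$ is independent of $\xi_i$. For fixed $W\in\mathcal W$, the entries of $R_i(W)$ are Gaussian with bounded means and variances, since $|Wu_k|\le C_1$. Gaussian concentration also gives $|r_i(W)-\|W\|_F|\le C\sqrt{\log n/D}$ with probability $1-O(n^{-2})$. A union bound yields, with high probability,

$$\max_if_i(\widehat W)\le\log n.\tag{4.3}$$

In particular, $r_i(\widehat W)=\|\widehat W\|_F+o(1)$ uniformly in $i$, where $\rho\le\|\widehat W\|_F\le1$.

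*Step 3: exact repair.* Let $w_i$ be the shortest vector such that $R_i(\widehat W)+w_i-2\gamma e-\theta\mathbf 1\in K$. By (4.2) and (4.3),

$$\max_i|w_i|\le\log n,\qquad\sum_i|w_i|^2\le n^{0.97}\log n .$$

These vectors are independent of the reserved noise $\xi_i'=(\mathrm{Id}-P)\xi_i$. Set

$$m_i=\sum_{k\in N[i]}w_{ik}u_k,\qquad\Delta=\frac1{d_1D}\sum_i\xi_i'm_i^\top .$$

Then

$$\Delta^\top x_j=\frac{\xi_j'\cdot x_j}{d_1}\,\frac{m_j}{D}+Z_j,\qquad Z_j=\frac1{d_1D}\sum_{i\ne j}(\xi_i'\cdot x_j)\,m_i.\tag{4.4}$$

With high probability, uniformly in $j$ and in $k\ne l$,

$$\frac{\xi_j'\cdot x_j}{d_1}=1+O\Big(\sqrt{\tfrac{\log n}{d_1}}\Big),\qquad|(\mathrm{Id}-P)x_j|^2\le2d_1,\qquad|u_k\cdot u_l|\le C\sqrt{D\log n}.$$

Hence the first term in (4.4) has norm $o(1)$, and its inner product with $u_l$ is $w_{jl}+o(1)$ for $l\in N[j]$.

Given the unreserved noise and $\xi_j'$, the vector $Z_j$ is centered Gaussian. Each target occurs in boundedly many $m_i$, so

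$$\mathbb E|Z_j|^2+\max_l\mathbb E(Z_j\cdot u_l)^2\le\frac{C}{d_1D^2}\Big(D\log n\sum_i|w_i|^2+D^2\log^2n\Big)\le n^{-0.02}.$$

Gaussian tails show that all $|Z_j|$ and $|Z_j\cdot u_l|$ are $o(1)$ with high probability. Thus $W_*=\widehat W+\Delta$ satisfies, uniformly in $j$,

$$R_j(W_*)=R_j(\widehat W)+w_j+o(1),\qquad r_j(W_*)=\|\widehat W\|_F+o(1).\tag{4.5}$$

For InfoNCE, every positive score now strictly exceeds the negative scores of its anchor. For DPA, put $\theta'=(\theta+\gamma)/\|\widehat W\|_F$. Then $R_j(W_*)-\theta'r_j(W_*)\mathbf 1$ has coordinate $0$ at least $\gamma-o(1)$ and all other coordinates at most $-\gamma+o(1)$. Letting $\alpha\to\infty$, with $\beta=-\alpha\theta'/\sqrt D$ for DPA, sends the loss to zero.

Finally, $l_{ii}-l_{ik}\le2\alpha$ implies that either loss is at least $c\log(1+e^{-2\alpha})$. This proves the remaining assertions. □

**Theorem 4.2** (Bounded phase)**.** *Under Assumption 2.1, suppose that $\kappa>\kappa_\bullet(M,\mu)$. There is $c>0$ such that, with high probability,*

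$$\mathcal L_\bullet(W,\alpha,\beta)\ge c\big(1+\alpha/\sqrt D+|\beta|\big)\tag{4.6}$$

*for all admissible $W$, all $\alpha>0$ and all $\beta$, with $\beta=0$ for InfoNCE. In particular, every minimizing sequence eventually satisfies $\alpha\le C\sqrt D$ and $|\beta|\le C$.*

*Proof.* We first show that, with high probability, for all $\|W\|_F=1$ and all thresholds $\theta$,

$$\Phi(W,\theta):=\sum_i\varphi\big(R_i(W)-\theta r_i(W)\mathbf 1\big)\ge cn(1+|\theta|).\tag{4.7}$$

For DPA, Lemma 3.1(b,d) gives

$$\Phi\ge|\theta|\sum_ir_i-\sum_i|R_i|_1\ge(c|\theta|-C)n .$$

For either loss, it therefore suffices to prove $\Phi\ge cn$ when $|\theta|$ is at most a fixed constant.

*Step 1: removal of a low-rank part.* Let $q=\lceil\sqrt D\rceil$. Removing the top $q$ singular directions of $W$ leaves operator norm at most $D^{-1/4}$. We take $1/n$-nets of:

- the rank-$q$ orthogonal projections $Q$ on $\mathbb R^d$;
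- for each such $Q$, the matrices $W_1=QW_1$ with $\|W_1\|_F\le1$;
- the scalars $b\in[0,1]$, $\rho\in[-1,1]$ and $\theta$.

This gives $\exp(O(qD\log n))=e^{o(n)}$ tuples. Every unit $W$ is within $O(1/n)$ of $W_1+W_2$ for some tuple and some $W_2$ in

$$\mathcal W=\big\{bV:\ QV=0,\ \|V\|_F=1,\ |\langle\Theta,V\rangle-\rho|\le1/n,\ \|bV\|_{\rm op}\le2D^{-1/4}\big\}.$$

We keep only tuples that arise in this way, so $\|W_1\|_F^2+b^2=1+O(1/n)$. By Lemma 3.1(b,d), the approximation changes $\Phi$ by $O(1)$. Also,

$$|\langle\Theta,W_1\rangle|\le\sqrt q\,\|\Theta\|_{\rm op}=o(1).$$

It remains to prove $\Phi\ge cn$ for each tuple, on the event of Lemma 3.1 and outside a further event of probability $e^{-cn}$.

*Step 2: small $b$.* Suppose $b\le b_0\le1/2$. For either cone, $\varphi(v-a\mathbf 1)\ge(v_j-v_0)_+$ for every $a\in\mathbb R$ and $j\ge1$. Lemma 3.1(c,d) gives

$$\Phi(W_1+W_2,\theta)\ge\sum_i\big(\xi_i^\top W_1(u_{k(i)}-u_i)\big)_+-Cbn-o(n).$$

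By Lemma 3.1(b), the sum has mean at least $cn$ and is $C\sqrt n$-Lipschitz in $\xi$. For a sufficiently small constant $b_0$, Gaussian concentration gives the required bound.

*Step 3: $b>b_0$.* Put

$$\tilde r_i=\big(|W_1^\top x_i|^2+b^2\big)^{1/2},\qquad h_i=\mathcal A_i(W_1)+b\rho\mu e-\theta\tilde r_i\mathbf 1 .$$

The matrix $A=W_1W_2^\top+W_2W_1^\top+W_2W_2^\top$ has trace $b^2$ and Frobenius norm $O(D^{-1/4})$. Moreover,

$$r_i(W_1+W_2)^2-\tilde r_i^2=x_i^\top Ax_i-\operatorname{tr}A .$$

Since $|r-\tilde r|^2\le|r^2-\tilde r^2|$, Lemma 3.1(a) and Cauchy–Schwarz give $\sum_i|r_i-\tilde r_i|=o(n)$. With Lemma 3.1(c), this yields

$$\Phi(W_1+W_2,\theta)\ge\Psi-o(n),$$

where $\Psi$ is defined as in Lemma 3.2 from the present $h$ and $\mathcal W$.

The vector $h$ depends on the noise only through the $Q\xi_i$. The process $\mathcal A(W_2)$ depends only on the $(\mathrm{Id}-Q)\xi_i$. We may therefore apply (3.2) conditionally on $h$.

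Write $\delta=\delta_\bullet(\rho\mu)$, and let $\theta_*$ attain it. With $\Pi_K$ the Euclidean projection onto $K$, define

$$v_i=g_i+\rho\mu e-\theta_*\mathbf 1,\qquad y_i^*=v_i-\Pi_Kv_i\in K^\circ .$$

The projection identity and the first-order condition for $\theta_*$ give

$$\langle y_i^*,v_i\rangle=|y_i^*|^2,\qquad\mathbb E|y_i^*|^2=\delta,\qquad\mathbb E\langle y_i^*,\mathbf 1\rangle=0.\tag{4.8}$$

Both $\theta_*$ and the third moment of $|y_i^*|$ are bounded uniformly in $\rho$.

For a large constant $H$, use $y_i=H^{-1}y_i^*1\{|y_i^*|\le H\}\in Y$ in (3.2). This choice is independent of $\xi$ and $G$, and

$$h_i+bg_i=\mathcal A_i(W_1)+bv_i+(b\theta_*-\theta\tilde r_i)\mathbf 1 .$$

The first term is centered, and $\mathbb E\tilde r_i\le C$. Hence (4.8) implies

$$H\,\mathbb E\langle y,h+bg\rangle\ge bn\delta-Cn/H,\qquad H\,\mathbb E|y|\le\sqrt{n\delta}.$$

Decomposing $W_2$ along and orthogonally to $\Theta$ gives

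$$\mathbb E\max_{W_2\in\mathcal W}\big(-\langle G,W_2\rangle\big)\le b\sqrt{(1-\rho^2)p}+O(1).$$

We have $1-\rho^2\le\kappa_\bullet\delta$ by definition; for $\rho<0$, use the monotonicity of $\delta_\bullet$. Therefore

$$H\,\mathbb E\Psi\ge bn\delta\big(1-\sqrt{\kappa_\bullet/\kappa}\big)-Cn/H-o(n).$$

Since $b>b_0$ and $\delta\ge\delta_\bullet(\mu)>0$, a large enough $H$ gives $\mathbb E\Psi\ge cn$. By Lemma 3.1(b), $\Psi$ is $C\sqrt n$-Lipschitz in the full noise array $\xi$. Thus $\Psi\ge cn/2$ outside an event of probability $e^{-c'n}$. A union bound over the tuples proves (4.7).

*Step 4: return to normalized scores.* Rescale $W$ so that $\|W\|_F=1$, and put $a=\alpha/\sqrt D$ and $\theta=-\beta/a$. By Lemma 3.1(b,d), any $\varepsilon n$ anchors contribute at most $C\varepsilon^{1/4}n(1+|\theta|)$ to $\Phi$. Fix $\varepsilon$ so that this is at most half the lower bound in (4.7).

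It follows that more than $\varepsilon n$ anchors have $\varphi(l_i)>0$, so $\mathcal L_\bullet\ge c$.

Furthermore, $\sum_ir_i^2\le Cn$, so at most $\varepsilon n$ anchors have $r_i>C/\sqrt\varepsilon$. Discarding these anchors gives

$$\sum_i\varphi(l_i)=a\sum_i\frac{\varphi(R_i-\theta r_i\mathbf 1)}{r_i}\ge cna(1+|\theta|)=cn(a+|\beta|).$$

The two bounds prove (4.6). The last assertion follows because $\alpha\to0$ with $\beta=0$ gives a loss of order one. □

**Corollary 4.3** (Gradient descent with unnormalized logits)**.** *Under Assumption 2.1, use the logits $l_{ik}=x_i^\top Wt_k+\beta$ in (2.1) or (2.2). Run gradient descent on this objective with a sufficiently small constant step. With high probability, $\|W\|_F\to\infty$ if $\kappa<\kappa_\bullet$, and the iterates converge to a minimizer if $\kappa>\kappa_\bullet$.*

*Proof.* The objective is smooth and convex. Its values along gradient descent therefore tend to the infimum, and the iterates converge if a minimizer exists.

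Below the threshold, (4.5) separates the raw scores, so the infimum is zero. This forces $\|W\|_F\to\infty$. Above the threshold, the proof of (4.7) applies with $r_i=\tilde r_i=1$. It shows that the objective is coercive in $(W,\beta)$ for DPA, and in $W$ for InfoNCE. □

**Analysis.** Divergence also makes the held-out loss blow up. Fix $D$, and take a fresh pair $(x,t)$ and an independent target $t'$. For $|x|\le1$, the posterior of $t$ has density bounded below relative to its prior. Isotropy then gives $\mathbb E(\hat z(x)\cdot(t'-t))_+\ge c_D>0$ for every encoder. Hence either held-out loss is at least a positive multiple of $\alpha$, and it tends to infinity as the training loss tends to zero.

## 5. Coupled versus decoupled alignment

### 5.1. Comparison of the critical loads

Define the signal level $I=\mu^2/2$. It is the limit of the Gaussian-channel information $\frac12\log\det(\mathrm{Id}+\mu^2\Theta\Theta^\top)$. All limits in this section concern the formulas (2.3), so they are taken after $D\to\infty$.

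**Theorem 5.1** (The gain from a global threshold)**.**

*(i) For all $M$ and $\mu$, we have $\kappa_{\rm DPA}(M,\mu)<\kappa_{\rm NCE}(M,\mu)$. Both are strictly decreasing in $M$.*

*(ii) For fixed $\mu$ and $M\to\infty$, both equal $(1+o(1))/(2\log M)$.*

*(iii) If $I\to\infty$ and $(\log M)/I\to\eta\in[0,1]$, then $I^{-1}\log\kappa_\bullet\to E_\bullet(\eta)$, where*

$$E_{\rm DPA}(\eta)=\frac{(1-\eta)^2}4,\qquad E_{\rm NCE}(\eta)=\begin{cases}\frac12-\eta,&0\le\eta\le\frac14,\\[2pt](1-\sqrt\eta)^2,&\frac14\le\eta\le1.\end{cases}$$

*In particular, $\kappa_{\rm NCE}=\kappa_{\rm DPA}^{\,2+o(1)}$ for fixed $M$ and $I\to\infty$.*

*Proof.* (i) For every $\theta$, the set $K_{\rm DPA}+\theta\mathbf 1$ lies in $K_{\rm NCE}$ and omits a part of it of positive measure. Thus $\delta_{\rm DPA}>\delta_{\rm NCE}$.

Adding a negative strictly increases $\delta_{\rm DPA}$, because it adds a positive term to $\mathbb E\psi$. It never decreases the distance to $K_{\rm NCE}$, and with positive probability it turns a zero distance into a positive one. Since the maximum in (2.3) is attained at some $\rho<1$, all these strict inequalities pass to $\kappa_\bullet$.

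(ii) We have $1/\delta_{\rm DPA}(0)\le\kappa_\bullet\le1/\delta_{\rm NCE}(\mu)$. Taking $\theta=\sqrt{2\log M}$ gives $\delta_{\rm DPA}(0)\le2\log M+2$.

Let $g_{(m)}$ be the $m$-th largest of $g_1,\dots,g_M$. From (2.4),

$$\delta_{\rm NCE}(\mu)\ge\frac m{m+1}\,\mathbb E\big(g_{(m)}-\mu-g_0\big)_+^2 .$$

For fixed $m$, the ratio $g_{(m)}/\sqrt{2\log M}$ tends to one in probability. Apply Fatou's lemma and then let $m\to\infty$.

(iii) Taking $\rho=1-1/\mu$ gives

$$\frac1{\mu\,\delta_\bullet(\mu-1)}\le\kappa_\bullet\le\frac1{\delta_\bullet(\mu)} .$$

It suffices to find the exponent of $\delta_\bullet(s)$ for $s=\mu+O(1)$. We use the Gaussian tail estimate

$$\mathbb E(g_1-z\mu)_+^2=e^{-Iz_+^2+o(I)},$$

which holds locally uniformly in $z$.

For DPA,

$$\mathbb E\psi=\mathbb E(\theta-s-g_0)_+^2+M\,\mathbb E(g_1-\theta)_+^2 .$$

The first term increases in $\theta$ and the second decreases. At $\theta=(1+\eta)\mu/2$, both equal $e^{-I(1-\eta)^2/4+o(I)}$. This gives $E_{\rm DPA}$.

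For InfoNCE, $\operatorname{dist}(v,K)$ lies between $\varphi(v)/\sqrt2$ and $\varphi(v)$. Conditionally on $s+g_0=z\mu$, the mean of $\varphi(g+se)^2$ is at least $c\min\{1,M\,\mathbb P(g_1>z\mu+1)\}$. It is at most

$$\min\big\{M\,\mathbb E(g_1-z\mu)_+^2,\ C(1+\log M+z^2\mu^2)\big\}.$$

It therefore equals $e^{-I(z_+^2-\eta)_++o(I)}$, locally uniformly in $z$. The polynomial upper bound controls large $|z|$. Laplace's method gives the exponent

$$\min_z\big\{(1-z)^2+(z_+^2-\eta)_+\big\}.$$

The minimum is attained at $z=\max\{1/2,\sqrt\eta\}$ and equals $E_{\rm NCE}(\eta)$. □

**Analysis.** InfoNCE reaches zero loss when each positive beats its own negatives. Under a global threshold, each positive must beat the negatives of every batch. One learned scalar thus transmits constraints between batches that are never processed together.

The function $E_{\rm NCE}$ is Gallager's random-coding exponent for a very noisy channel [19], normalized by capacity. Part (ii) has the same constant as the all-negatives theorem of [11]. For $B=2$ and $\mu=0$, the formulas give $\kappa_{\rm NCE}=2$, which is Cover's value, and $\kappa_{\rm DPA}=1$.

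### 5.2. Critical batch sizes

For a fixed partition into batches, define

$$B_\bullet(\kappa,\mu)=\min\{B\ge2:\ \kappa_\bullet(B-1,\mu)<\kappa\}.$$

**Corollary 5.2.** *Under Assumption 2.1, the critical batch sizes are finite and satisfy $B_{\rm DPA}\le B_{\rm NCE}$. Every fixed $B\ge B_\bullet$ lies in the bounded phase. Every $2\le B<B_\bullet$ lies in the divergent phase, except possibly when $\kappa=\kappa_\bullet(B-1,\mu)$.*

*If $\kappa=e^{\nu I}$ and $I\to\infty$, the critical sizes are those in Table 1. Moreover, for every $B_0\ge2$ there are $\kappa$ and $\mu$ for which InfoNCE diverges exactly when $B\le B_0$, while DPA is bounded for every fixed $B\ge2$.*

**Table 1.** Critical batch sizes at strong signal, with $\kappa=e^{\nu I}$.

| Load | $B_{\rm NCE}$ | $B_{\rm DPA}$ |
|---|---|---|
| $0<\nu<1/4$ | $e^{((1-\sqrt\nu)^2+o(1))I}$ | $e^{(1-2\sqrt\nu+o(1))I}$ |
| $1/4<\nu<1/2$ | $e^{(1/2-\nu+o(1))I}$ | $2$ |
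| $\nu>1/2$ | $2$ | $2$ |

*Proof.* The first paragraph follows from Theorems 4.1, 4.2 and 5.1(i,ii).

Each $E_\bullet$ is continuous and strictly decreasing on $[0,1]$. Monotonicity in $M$ therefore gives $I^{-1}\log B_\bullet\to E_\bullet^{-1}(\nu)$ when $0<\nu<E_\bullet(0)$. It gives $B_\bullet=2$ eventually when $\nu>E_\bullet(0)$. This proves the table.

For large $\mu$, Theorem 5.1(iii) gives $\kappa_{\rm DPA}(1,\mu)<\kappa_{\rm NCE}(B_0,\mu)$. Any $\kappa$ strictly between $\kappa_{\rm NCE}(B_0,\mu)$ and $\kappa_{\rm NCE}(B_0-1,\mu)$ then has the last property. □

In the first row of Table 1, decoupling divides the required batch size by $\kappa^{1+o(1)}$. In the second row it removes the requirement altogether. The choice $B_0=5$ produces the pattern of divergence and stability reported in [1, Table 2].

## 6. Conclusions

For a linear encoder with learned temperature under Assumption 2.1, both contrastive losses have a sharp divergence threshold and an explicit critical batch size. A global threshold strictly lowers the critical load. At strong signal, it can reduce an exponentially large critical batch size to two.

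The mechanism has two essential ingredients. The logit scale must be free, since normalized logits at a fixed temperature are bounded. Each anchor must also meet a limited set of negatives: reshuffling enlarges that set, and the critical loads tend to zero as $M$ grows. The results therefore do not identify the cause of the floating-point failures in the nonlinear, multi-epoch experiment of [1]. They prove that the two objectives can produce the same dependence on batch size in exact arithmetic.
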